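\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\def\punto{\hspace*{\fill}\Box}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\affcl}{\mbox{\rm aff-cl}}
\newcommand{\prop}{\mathrm{prop}}
\newcommand{\step}[1]{\stackrel{#1}{\longrightarrow}}

\begin{document}
\pagestyle{empty}

\title{Prune the Chase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Counterexample to Inductive Restriction as First Defined,\\
and a Short Termination Proof for a Corrected Form}
\institute{}
\maketitle

\begin{abstract}
The chase repairs a database that violates tuple and equality generating
dependencies, but it may run forever. The main theorem of ``Stop the Chase''
by Meier, Schmidt and Lausen states that all chase sequences for a fixed
{\it inductively restricted} constraint set have polynomial length. With the
definitions printed there, the theorem is false: we give four constraints that
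pass the test, although none of their chase sequences on a certain one-fact
instance terminates. We therefore correct the definition, along the lines of
its authors' later work, and show that none of our three changes can be
omitted. For the corrected definition we give a short, self-contained proof of
the entire conclusion, for both kinds of dependencies, all instances and all
chase orders. The proof rests on one observation: steps of later components
can be deleted from a chase sequence without disabling the steps in which
earlier components pass on generated nulls.
\end{abstract}

\section{Introduction}

The chase is a basic tool in data exchange and in reasoning about queries under
constraints~\cite{fkmp,dnr,cgk}. It removes one violation at a time, by adding
facts or by identifying two values. Added facts may contain fresh nulls, which
may cause new violations, so the process need not end. Weak
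acyclicity~\cite{fkmp} excludes this by inspecting the flow of values between
positions. Stratification~\cite{dnr} and safe restriction~\cite{sml} apply such
a test to each strongly connected component of a graph on the constraints.
Inductive restriction, due to Meier, Schmidt and Lausen~\cite{stop}, decomposes
the components recursively. Their Theorem~1 asserts that, for a fixed
inductively restricted set, the length of all chase sequences is polynomial in
the number of values of the input. This paper makes two contributions
concerning that theorem.

{\bf A counterexample to the printed statement.}
We do not prove the theorem as printed, because it is false. One defect is
known. In an erratum~\cite{beyond}, the same authors show that stratification
admits infinite chase sequences, and they repair it by means of oblivious chase
steps. The erratum also contains a corrected form of inductive restriction
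(see~\cite{go}). That defect depends on a bad order of the steps. The definition
in~\cite{stop} has two more, and each of them admits a constraint set for which
{\it no} order terminates. We correct all three and leave the conclusion of the
theorem unchanged.

{\bf A short proof of the corrected statement.}
The argument in~\cite{stop} is an induction on the recursion depth. Its step is
delegated to a second induction, over components, in~\cite{sml}. Both combine
bounds for components that are chased in isolation, whereas an actual chase
sequence interleaves the components. We avoid this difficulty with a stronger
induction hypothesis, in which the environment may at any time add facts over a
given set of values or merge two of these values. A single deletion lemma then
separates the components, and their polynomial bounds compose. The same argument
covers both kinds of dependencies, and no outside result is used.

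Several ingredients are borrowed. Counting nulls level by level is the method of
Fagin et al.~\cite{fkmp}, and counting steps by the values that they copy
underlies the Skolem chase of Marnette~\cite{marnette}. The plan of ordering the
components, so that later ones cannot make earlier ones copy nulls, is that
of~\cite{sml}. Commuting independent steps is a standard technique in rewriting.
What we add is the stronger hypothesis and the deletion lemma.

{\bf Structure.}
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:example}
presents the counterexample. Section~\ref{sec:def} corrects the definition.
Section~\ref{sec:main} states three lemmas and the termination theorem. Complete
proofs are in the appendix.

\section{Preliminaries}
\label{sec:prelim}

{\bf Databases.}
A {\it value} is a constant or a labeled null, and there are infinitely many of
each. An {\it instance} $I$ is a finite set of facts over a fixed finite schema,
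and $\|I\|$ is the number of values in it. The $i$-th {\it position} of a
relation $R$ is written $R^i$. All polynomials have nonnegative integer
coefficients.

{\bf Constraints.}
A constraint is a {\it tuple generating dependency} (TGD)
$\phi(\overline{x}) \rightarrow \exists \overline{y}\,\psi(\overline{x},\overline{y})$
or an {\it equality generating dependency} (EGD)
$\phi(\overline{x}) \rightarrow x_i = x_j$. Here $\phi$ and $\psi$ are
conjunctions of relational atoms, possibly with constants, and all universal
variables $\overline{x}$ occur in $\phi$. The left side is the {\it body}, which
may be empty in a TGD, and the right side is the {\it head}. Throughout,
$\Sigma$ is a finite set of constraints and $\Gamma$ ranges over its subsets.
The set $\pos(\Gamma)$ consists of all positions of the relations that occur in
bodies of $\Gamma$.

Assigning values $\overline{a}$ to the universal variables of $\alpha$ gives
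$\alpha(\overline{a})$. Its {\it frontier} is the tuple of values of those
universal variables that occur in the head. An instance {\it violates}
$\alpha(\overline{a})$ if it contains the body and does not satisfy the head.
We will use the following evident fact.
\begin{itemize}
\item[(F)] A satisfied head stays satisfied when facts are added, and when a null
outside its frontier is replaced everywhere by another value.
\end{itemize}

{\bf Chase.}
An {\it oblivious step} $I \step{\alpha,\overline{a}} J$ requires that $I$
contain the body of $\alpha(\overline{a})$. For a TGD it adds the head, with
distinct nulls that are absent from $I$ for the existential variables. For an
EGD the two frontier values must differ, and one of them, which must be a null,
is replaced everywhere by the other. If both are nulls, either may be replaced.
The step is a {\it chase step} if $I$ violates $\alpha(\overline{a})$. A
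{\it chase sequence} performs chase steps in any order, until no violation is
left or an EGD fails on two constants. We may assume that a fresh null never
reuses an earlier name.

\section{A Motivating Example}
\label{sec:example}

We first recall the printed definitions~\cite[Definitions 4--8]{stop}. For a set
$P$ of positions, $\alpha \prec_P \beta$ holds if there are a chase step
$I \step{\alpha,\overline{a}} J$ and a tuple $\overline{b}$ such that
\begin{equation}
\label{eq:prec}
\parbox{0.85\textwidth}{$J$ violates $\beta(\overline{b})$, $I$ does not, the
frontier of $\beta(\overline{b})$ contains a null, and $I$ has nulls only in
positions from $P$.}
\end{equation}
For a TGD $\alpha$, a head position belongs to $\affcl(\alpha,P)$ if it holds an
existential variable, or if {\it every} universal variable that it holds has all
its body positions in $P$. The minimal restriction system of a set of TGDs
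consists of the least edge set $E$ and the least sets $f(\alpha)$, one per
constraint, such that
\begin{align*}
\alpha \prec_{f(\alpha)} \beta &\ \Longrightarrow\ (\alpha,\beta) \in E,\\
(\alpha,\beta) \in E &\ \Longrightarrow\
\affcl(\alpha,f(\alpha)) \cap \pos(\{\beta\}) \subseteq f(\beta).
\end{align*}
If $E$ has no cycle, the set counts as both safely and inductively restricted
(cf.~\cite[Examples 2 and 4]{stop}). Now let $\Sigma_1$ consist of
\[
\begin{array}{ll@{\qquad}ll}
\alpha: & A(x) \rightarrow \exists y\, R(x,y), &
\beta_1: & R(x,y) \rightarrow B(y),\\
\gamma: & B(y), C(y) \rightarrow A(y), &
\beta_2: & R(x,y) \rightarrow C(y).
\end{array}
\]

\begin{proposition} \label{prop:false} \em
With the printed definitions, $\Sigma_1$ is inductively restricted. Yet every
chase sequence for $\Sigma_1$ on $\{A(c)\}$ is infinite. $\punto$
\end{proposition}

The reason is that a null reaches $\gamma$ along two routes and needs both. The
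test for an edge from $\beta_1$ to $\gamma$ allows no null in $C$, and the test
for an edge from $\beta_2$ allows none in $B$. Hence neither edge is found.

\section{Corrected Inductive Restriction}
\label{sec:def}

We make three changes. A single set $P$ replaces the sets $f(\alpha)$, the
relation $\prec_P$ refers to oblivious steps, and ``every'' becomes ``some'' in
$\affcl$. The first two ideas belong to~\cite{beyond}. The third agrees with the
definition of affected positions in~\cite{cgk,stop}. Definition~\ref{def:rs}
follows the 2-restriction systems of~\cite{beyond} as we recall them. We have not
compared the two word for word, and our theorem refers to the definitions given
here.

{\bf Safety.}
From now on, $\affcl(\alpha,P)$ is the set of head positions of $\alpha$ that hold
an existential variable, or {\it some} universal variable whose body positions
all lie in $P$. It is empty for an EGD. The set $\aff(\Gamma)$ of {\it affected
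positions}~\cite{cgk} is the least $P$ that contains $\affcl(\alpha,P)$ for all
$\alpha \in \Gamma$. The notion of safety is unchanged.

\begin{definition} \em \cite{sml,stop}
The graph $\prop(\Gamma)$ has vertex set $\aff(\Gamma)$. Consider a TGD in
$\Gamma$ and a universal variable $x$ of its head whose body positions are all
affected. Each body position of $x$ has an edge to each head position of $x$, and
a {\it special} edge to each position of an existential variable of this TGD.
There are no other edges. We call $\Gamma$ {\it safe} if no special edge lies on
a cycle. $\punto$
\end{definition}

{\bf Restriction Systems.}
From now on, $\alpha \prec_P \beta$ means that (\ref{eq:prec}) holds for some
{\it oblivious} step $I \step{\alpha,\overline{a}} J$ and some $\overline{b}$.

\begin{definition} \label{def:rs} \em
A {\it restriction system} for $\Gamma$ is a pair $(E,P)$ with
$E \subseteq \Gamma \times \Gamma$ and $P \subseteq \pos(\Gamma)$ such that, for
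all $\alpha,\beta \in \Gamma$,
\begin{itemize}
\item[(R1)] if $\alpha \prec_P \beta$, then $(\alpha,\beta) \in E$, and
\item[(R2)] if $\alpha$ is an endpoint of an edge, then
$\affcl(\alpha,P) \cap \pos(\Gamma) \subseteq P$.
\end{itemize}
Its {\it cyclic components} are the strongly connected components of
$(\Gamma,E)$ other than single constraints without a loop. $\punto$
\end{definition}

\begin{definition} \label{def:ir} \em
A set $\Gamma$ is {\it inductively restricted} if it is safe, or if it has a
restriction system all of whose cyclic components are inductively restricted
proper subsets of $\Gamma$. $\punto$
\end{definition}

The algorithm {\it part} of~\cite{stop} performs this recursion with minimal
systems, and tests safety when a set no longer splits. We allow arbitrary
systems. Thus Definition~\ref{def:ir} also covers the variants that use a more
liberal relation $\prec_P$ or impose (R2) on all constraints.

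\begin{example}
The running example of~\cite{stop} is still accepted. It consists of
$\alpha_1: S(x),T(x,y) \rightarrow T(y,x)$,
$\alpha_2: S(x),T(x,y) \rightarrow \exists z\, T(y,z),T(z,x)$ and
$\alpha_3: \exists x,y\, S(x),T(x,y)$. By (F), no step creates a violation of
$\alpha_3$. Taking all positions, and all edges into $\alpha_1$ and $\alpha_2$,
thus leaves the cyclic component $\{\alpha_1,\alpha_2\}$. This set has the
acyclic system $(\{(\alpha_2,\alpha_1)\},\{T^1,T^2\})$. Indeed, the fact $T(v,u)$
added by $\alpha_1(u,v)$ completes a body only if both $u$ and $v$ are in $S$,
and then they are constants. A step $\alpha_2(u,v)$ with fresh null $n$ can
complete a body only for $(v,n)$, and the head of $\alpha_2(v,n)$ holds with
$z=u$. $\punto$
\end{example}

\begin{example}
None of the three changes can be omitted, even if the other two are made. The
proof of Proposition~\ref{prop:false} shows this for the first. For the others,
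let $\alpha$ again be $A(x) \rightarrow \exists y\, R(x,y)$.

For the second we shorten~\cite[Example 4]{beyond}. Add
$\beta: A(x) \rightarrow R(x,x)$ and $\gamma: R(x,x),R(x,y) \rightarrow A(y)$. A
chase step for $\alpha$ adds $R(v,n)$ only if $R(v,v)$ is absent, so it creates
no violation. Without oblivious steps, $\alpha$ would lie on no cycle, and all
subsets of $\{\beta,\gamma\}$ are safe. But $\alpha,\beta,\gamma$ can fire in
turn forever on $\{A(c)\}$.

For the third, add instead $\beta: R(x,y) \rightarrow B(x),B(y)$ and
$\gamma: B(y) \rightarrow A(y)$. With ``every'', the variable $x$ keeps $B^1$ out
of $\affcl(\beta,\{R^2\})$. Then $(\{(\alpha,\beta),(\beta,\gamma)\},\{R^2\})$
would be an acyclic system. But no chase sequence on $\{A(c)\}$ terminates, for
the same reason as in Proposition~\ref{prop:false}. $\punto$
\end{example}

\section{Polynomial Chase Termination}
\label{sec:main}

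{\bf Runs with Inputs.}
An {\it operation} adds a given finite set of facts, or replaces a given null
everywhere by a given other value. It {\it mentions} the values in these facts,
or these two values, respectively. An operation can be performed on any instance.

\begin{definition} \em
Let $K$ be a finite set of values that includes the constants of $\Sigma$. A
{\it $\Gamma$-run with base $K$} is a finite sequence of operations, starting on
the empty instance, none of which mentions a null replaced earlier. Each
operation is designated as
\begin{itemize}
\item an {\it input}, which may mention only values from $K$, or
\item a {\it step}, which must be a chase step for a constraint in $\Gamma$, with
fresh nulls that lie outside $K$ and were not mentioned before.
\end{itemize}
The {\it values of the run} are those in $K$ and the nulls created by its steps.
We call $\Gamma$ {\it tame} if there is a polynomial $q$ such that, for all $K$,
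every $\Gamma$-run with base $K$ has at most $q(|K|)$ values. $\punto$
\end{definition}

By induction along a run, its operations mention only values of the run. Give
the base values {\it depth} $0$. A fresh null has depth $d+1$, where $d$ is the
largest depth in the frontier of its step, or $0$ if that frontier is empty. A
run is {\it normal} if no value is replaced by a deeper one, and if all
replacements between two base values are designated as inputs.

Every run can be made normal without changing its base or its values. Go from
left to right. If a null $u$ is replaced by a deeper value $v$, then $v$ is a
null outside $K$. Replace $v$ by $u$ instead, and write $u$ for $v$ from then on.
This merely renames a null in the later instances, and no later input mentions
$u$ or $v$. Finally, designate the replacements within $K$ as inputs. Hence it
suffices to check tameness on normal runs.

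\begin{lemma} \label{lem:count} \em
There is a polynomial $p$, depending only on $\Sigma$, such that the following
hold.
\begin{itemize}
\item[(a)] In a run, each TGD has at most one step with a given frontier.
\item[(b)] A run with $k$ values of depth at most $d$ has at most $p(k)$ values of
depth at most $d+1$.
\item[(c)] Every safe set $\Gamma$ is tame. $\punto$
\end{itemize}
\end{lemma}

{\bf Deleting Steps.}
Call a step {\it inner} if its frontier contains a value outside the base. In a
normal run, every other operation mentions only base values and its own fresh
nulls, so there is no need to control when it happens. The restriction system
controls the inner steps.

\begin{lemma} \label{lem:delete} \em
Let $(E,P)$ be a restriction system for $\Gamma$, and consider a normal
$\Gamma$-run. Say that a step {\it feeds} a later step if $E$ has an edge from the
constraint of the former to that of the latter.
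\begin{itemize}
\item[(a)] Mark some steps, so that no marked step feeds an unmarked inner step.
Delete them and perform the other operations unchanged. Then each unmarked inner
step is still a chase step, for the same constraint and tuple.
\item[(b)] Every inner step is fed by some step. $\punto$
\end{itemize}
\end{lemma}

We can now bound an earlier component by deleting the steps of a later one.
Afterwards we bound the later component by treating the steps of the earlier one
as inputs.

\begin{lemma} \label{lem:union} \em
Let $(E,P)$ be a restriction system for $\Gamma$. If
$\Gamma_1,\Gamma_2 \subseteq \Gamma$ are disjoint and tame, and no edge leads from
$\Gamma_2$ to $\Gamma_1$, then $\Gamma_1 \cup \Gamma_2$ is tame. $\punto$
\end{lemma}

An induction along Definition~\ref{def:ir} yields the main result.

\begin{theorem} \label{thm:main} \em
Let $\Sigma$ be a finite set of TGDs and EGDs that is inductively restricted in
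the corrected sense of Definition~\ref{def:ir}. Then $\Sigma$ is tame. Moreover,
there is a polynomial $Q$, depending only on $\Sigma$, such that no chase sequence
for $\Sigma$ on an instance $I$ has more than $Q(\|I\|)$ steps. $\punto$
\end{theorem}

\newpage
\appendix
{\large \bf APPENDIX}

\section{Proof of Proposition~\ref{prop:false}}

Here we use the printed definitions. The instance $\{A(c)\}$ forces the edges
$(\alpha,\beta_1)$ and $(\alpha,\beta_2)$, which force $R^2$ into $f(\beta_1)$ and
$f(\beta_2)$. We claim that these two edges, with $f(\beta_1)=f(\beta_2)=\{R^2\}$
and $f(\alpha)=f(\gamma)=\emptyset$, form the minimal system.

The condition on $f$ holds because $\affcl(\alpha,\emptyset)=\{R^2\}$. A TGD step
can create a violation only by adding a fact of the violated body. So the only
other candidates for edges are $(\beta_1,\gamma)$, $(\beta_2,\gamma)$ and
$(\gamma,\alpha)$. A witness $I$ for the first must contain $C(n)$ for a null $n$,
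but $C^1 \notin f(\beta_1)$. The second is symmetric. A witness for the third must
contain $B(n)$ for a null $n$, but $f(\gamma)=\emptyset$. This proves the claim,
and the system has no cycle. The argument is the same with oblivious steps and
with ``some'' in $\affcl$.

In a chase sequence on $\{A(c)\}$, each fact $R(u,v)$ is added with a fresh $v$,
so $R$ stays acyclic. A final instance would satisfy $\Sigma_1$, so each element
of the finite nonempty set $A$ would have an $R$-successor in $A$. This would give
a cycle.

\section{Proof of Lemma~\ref{lem:count}}

(a) After the first such step the head is satisfied. A second one would mention
all the frontier values, so none of them has been replaced in between. By (F) the
head is still satisfied, and the second step is not a chase step.

(b) Let $e$ be the total number of existential variables in the TGDs of $\Sigma$,
and let $w$ be the largest length of a frontier. By (a), we can take
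$p(k) := k + e(k+1)^w$.

(c) We show the following by induction along a normal $\Gamma$-run. If a value of
depth $d \geq 1$ occurs in position $\pi$, then $\pi$ is affected, and some walk
in $\prop(\Gamma)$ with at least $d-1$ special edges ends in $\pi$.

Inputs add only values of depth $0$, and replacements never increase the depth of
an entry. So consider a TGD step. If a universal variable of the head has a value
of positive depth, all its body positions are affected. Hence its head positions
are affected too, and an edge extends the walk to each of them. A fresh null of
depth $d$ is put into affected positions. If $d \geq 2$, some universal variable
of the head has a value of depth $d-1$, and a special edge extends the walk from
one of its body positions. This completes the induction.

If $\Gamma$ is safe, no walk uses a special edge twice. All depths are therefore
bounded by a constant, and (b) shows that $\Gamma$ is tame.

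\section{Proof of Lemma~\ref{lem:delete}}

Let $P'$ consist of $P$ and all positions outside $\pos(\Gamma)$. We start with
two observations on an oblivious step $I \step{\alpha,\overline{a}} J$ with
$\alpha \in \Gamma$. Its {\it own nulls} are those that it creates or replaces.
Each of them is missing from $I$ or from $J$.

\smallskip\noindent
{\bf (O1)} {\it If an operation mentions no own null of the step, then performing
it on both $I$ and $J$ gives again an oblivious $\alpha$-step, with the same own
nulls.}

For an addition of facts keep $\overline{a}$, and for a replacement $\sigma$ use
$\sigma(\overline{a})$. Only the case of two replacements needs a comment.
Replacing $m$ by $v$ and then applying $\sigma$ is the same as applying $\sigma$
and then replacing $m$ by $\sigma(v)$, and $\sigma(v) \neq m$.

\smallskip\noindent
{\bf (O2)} {\it Let $J$ violate $\beta(\overline{b})$, where $\beta \in \Gamma$.
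Let $X$ be a set of nulls that meets the frontier of $\beta(\overline{b})$,
contains the null replaced by the step if there is one, and occurs in $I$ only in
positions from $P'$. Then $I$ violates $\beta(\overline{b})$ or
$(\alpha,\beta) \in E$.}

The values $\overline{b}$ occur in $J$, so the step replaces none of them. By (F),
the head of $\beta(\overline{b})$ fails in $I$. Thus, if $I$ does not violate
$\beta(\overline{b})$, it lacks a fact of the body. Turn the nulls of $I$ outside
$X$ into distinct new constants, also in $\overline{a}$ and $\overline{b}$, and
drop from $I$ the facts whose relation occurs in no body of $\Gamma$. The step
still applies, its result still violates $\beta(\overline{b})$, and the body fact
is still missing before the step. Now (\ref{eq:prec}) holds, and (R1) gives the
edge.

\smallskip
Let $K$ be the base of the run, and let $M$ be the set of nulls outside $K$ that
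occur in the frontier of some step. By normality, every EGD step replaces a null
from $M$. Call a set of facts {\it confined} if it has values from $M$ only in
positions from $P'$. No replacement in the run puts a value from $M$ in the place
of a value outside $M$. Hence any subsequence of the operations that adds only
confined facts produces only confined instances.

\smallskip\noindent
{\bf Step 1.} {\it The lemma holds if all facts added before the last operation
are confined.}

For (a), delete the marked steps one at a time, from the last to the first. We
show that each deletion keeps the unmarked inner steps chase steps. When a step
$s$ is deleted, the run up to $s$ is still intact, so $s$ is a chase step
$I \step{\alpha,\overline{a}} J$. Perform the remaining later operations on $I$ and
$J$ in parallel, and keep the names $I$ and $J$ for the current instances. We
maintain that $J$ arises from $I$ by an oblivious $\alpha$-step with the same own
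nulls as $s$. These nulls lie outside $K$.

Let $t$ be the next operation. If $t$ is not an inner step, it mentions only base
values and its own fresh nulls. If $t$ is an inner step $\beta(\overline{b})$,
then $J$ violates $\beta(\overline{b})$, the instance $I$ is confined, and
$(\alpha,\beta) \notin E$. By (O2) with $X=M$, also $I$ violates
$\beta(\overline{b})$. So $t$ remains a chase step, and the values $\overline{b}$
occur in both $I$ and $J$. In either case $t$ mentions no own null of $s$, and
(O1) maintains the invariant.

For (b), suppose that no step feeds the inner step $t$. Cut the run after $t$,
which can only shrink $M$, and mark all earlier steps. By (a), $t$ is a chase step
on an instance built by inputs alone. This is impossible, since its frontier has a
value outside $K$.

\smallskip\noindent
{\bf Step 2.} {\it All facts added in the run are confined.}

Otherwise, let $t$ be the first operation that adds an unconfined fact. It is a
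TGD step $\beta(\overline{b})$ that mentions a null from $M$. We show that $\beta$
is an endpoint of an edge.

If $t$ is inner, Step~1 applies to the run cut after $t$, and (b) gives an edge
into $\beta$. If $t$ is not inner, it creates that null from $M$. Let
$\gamma(\overline{c})$ be the first step whose frontier contains a null $n$
created by $t$. Let $J$ be the instance to which this step is applied, and let $I$
be the instance reached at that point if $t$ is omitted. The operations in between
mention no null created by $t$. By (O1), $J$ arises from $I$ by an oblivious
$\beta$-step. As $n$ does not occur in $I$, the instance $I$ does not violate
$\gamma(\overline{c})$. So (O2) with $X=\{n\}$ gives $(\beta,\gamma) \in E$.

By (R2), we now have $\affcl(\beta,P) \subseteq P'$. The instance before $t$ is
confined, so a universal variable with a value in $M$ has all its body positions
in $P$. Therefore $t$ writes values from $M$ only into positions from
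$\affcl(\beta,P)$. This contradicts the choice of $t$. Steps 1 and 2 together
prove the lemma.

\section{Proof of Lemma~\ref{lem:union}}

Let $q_1$ and $q_2$ be polynomials for $\Gamma_1$ and $\Gamma_2$. Take a normal
$(\Gamma_1 \cup \Gamma_2)$-run with base $K$, and let $K_1$ be the set of its
values of depth at most $1$. Then $|K_1| \leq p(|K|)$. The nulls created by inner
steps lie outside $K_1$, and all other operations mention only values from $K_1$.

Delete the $\Gamma_2$-steps, and designate the $\Gamma_1$-steps that are not inner
as inputs. Since the given run is a $\Gamma$-run, Lemma~\ref{lem:delete}(a) shows
that the result is a $\Gamma_1$-run with base $K_1$. Its set of values $K_2$
consists of $K_1$ and the nulls created by inner $\Gamma_1$-steps. Hence
$|K_2| \leq q_1(|K_1|)$, and the $\Gamma_1$-steps mention only values from $K_2$.

Return to the given run, and designate all operations except the inner
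$\Gamma_2$-steps as inputs. This is a $\Gamma_2$-run with base $K_2$, and it has
the same values as the given run. Their number is thus at most
$q_2(q_1(p(|K|)))$.

\section{Proof of Theorem~\ref{thm:main}}

We show by induction on $|\Gamma|$ that every inductively restricted
$\Gamma \subseteq \Sigma$ is tame. If $\Gamma$ is safe, this is
Lemma~\ref{lem:count}(c). Otherwise take a restriction system as in
Definition~\ref{def:ir}, and list all its strongly connected components
$C_1,\dots,C_m$ so that no edge leads from a later one to an earlier one. A cyclic
$C_i$ is tame by the induction hypothesis. Any other $C_i$ is a single constraint
without a loop. By Lemma~\ref{lem:delete}(b) its normal runs have no inner steps,
so all depths are at most $1$, and $C_i$ is tame by Lemma~\ref{lem:count}(b).
Applying Lemma~\ref{lem:union} to $C_1 \cup \dots \cup C_{i-1}$ and $C_i$ for
$i=2,\dots,m$ shows that $\Gamma$ is tame.

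In particular $\Sigma$ is tame, say with polynomial $q$. Let $c$ be the number of
constants in $\Sigma$. Take any finite prefix of a chase sequence on $I$, and put
in front of it an input that adds $I$. This is a $\Sigma$-run whose base consists
of the values of $I$ and the constants of $\Sigma$. It has at most
$N := q(\|I\|+c)$ values. Each EGD step removes one of them for good. By
Lemma~\ref{lem:count}(a), each TGD has at most $(N+1)^w$ steps, where $w$ is the
largest length of a frontier. So every finite prefix, and hence the whole
sequence, has at most
\[
Q(\|I\|) := N + |\Sigma|\,(N+1)^w
\]
steps.

\end{document}
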